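# Information-Theoretic Decentralized Secure Aggregation over Graphs: The Optimal Key Rates Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA) over a graph, each user broadcasts one message to its neighbors and must learn the sum of their inputs and nothing more. On a $d$-regular graph, the communication, individual key and source key rates are at least $1$, $1$ and $d$. These values are optimal for complete graphs, rings and prisms. It has been asked which graphs share this property, and what the rate region of a general graph is. We show that neither question has an algorithmic answer. For every fixed $d\ge5$ and every fixed finite field, it is undecidable whether $(1,1,d)$ lies in the optimal rate region of a given $d$-regular graph. Nonlinear schemes and arbitrarily long inputs are allowed. The reason is that DSA is universal: every finite system of polynomial equations in matrices can be compiled into a $d$-regular graph whose excess key rate equals, up to a constant factor, the least rank defect of an approximate solution. We also show that the optimal source key rate of a graph with degrees at least two and maximum degree $\Delta$ lies in $[\Delta,\Delta+1]$, and that this interval cannot be shortened.

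## I. Introduction

Secure aggregation lets the participants of a federated learning system add their model updates without disclosing them [3]. In its information-theoretic form, a dealer distributes correlated keys, and one asks how short the messages and keys can be under perfect security. Zhao and Sun [4] answered this for a single server.

Zhang *et al.* [1] removed the server. With $K$ fully connected users who all want the sum, they found the optimal communication, individual key and source key rates to be $(1,1,K-1)$. Their main observation is that one key symbol can play two roles: it encrypts its owner's input, and it cancels the masks in the messages its owner receives. Their first open problem is the same question on an arbitrary graph, where each user wants the sum of its neighbors' inputs.

This model was developed in [2] under the name topological secure aggregation. That work gives the lower bounds $(1,1,d)$ for $d$-regular graphs. It meets them on rings, prisms and complete graphs, using kernels of the adjacency matrix with a modified diagonal. It leaves open which regular graphs meet the bounds, and proposes to determine the region of a general graph by spectral and algebraic methods. Other recent work treats pairwise keys on rings [5] and dropouts in the fully connected network [6].

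We prove that the requested characterization cannot be effective. Deciding whether the keys of a $5$-regular network can play both roles is at least as hard as the word problem for an undecidable finitely presented group.

Undecidability is known for network coding and conditional independence implication [7], for entropic and almost multilinear matroids [8], and for the closure of the entropic cone [9]. An instance of those problems lists dependence constraints of one's choosing. A DSA instance is only an undirected graph. Every user has the same task, and a user added to impose one constraint also changes the sums required by its neighbors. Most of our work goes into expressing algebra under these restrictions. The final step, from groups to approximate matrix equations, follows the strategy of Kühne and Yashfe [8].

### A. Summary of Contributions

- We prove that the optimal rate region is undecidable on $d$-regular graphs, for each $d\ge5$.
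- We construct regular graphs whose key designs simulate any system of matrix equations.
- We prove a converse that extracts matrices from an arbitrary nonlinear scheme, using the polynomial Freiman–Ruzsa theorem [10], [11].
- We determine both key rates of every graph to within one symbol.

*Paper Organization.* Sections II and III give the model and the results. Section IV constructs the graphs and schemes, Section V proves the converse, and Section VI deduces undecidability. Section VII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $A_J=(A_j)_{j\in J}$. Entropies and logarithms are in base $q$. A *fresh* vector is uniform and independent of everything chosen before it.

## II. Problem Statement

We use the model of [2]. For a complete graph it is the model of [1] without collusion.

Let $G$ be a connected simple graph on the users $[K]$, with all degrees at least $2$ and maximum degree $\Delta$. User $k$ has neighbor set $\mathcal N_k$ and input $W_k\in\mathbb F_q^L$. The inputs are independent and uniform.

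A dealer draws a source key $Z_\Sigma\in\mathbb F_q^{L_{Z_\Sigma}}$ independently of the inputs. User $k$ receives a function $Z_k\in\mathbb F_q^{L_Z}$ of $Z_\Sigma$, and broadcasts to its neighbors a function $X_k\in\mathbb F_q^{L_X}$ of $(W_k,Z_k)$. These functions are arbitrary. With $\overline W_k=\sum_{i\in\mathcal N_k}W_i$, we require

$$\text{[Recovery]}\qquad H(\overline W_k\mid X_{\mathcal N_k},W_k,Z_k)=0,\qquad k\in[K].\tag{1}$$

**Security model.** Users are honest but curious, and we require

$$\text{[Security]}\qquad I(X_{\mathcal N_k};W_{\mathcal N_k}\mid \overline W_k,W_k,Z_k)=0,\qquad k\in[K].\tag{2}$$

**Performance metrics.** The rates are $R_X=L_X/L$, $R_Z=L_Z/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/L$. A triple is *attained* if some scheme has rates no larger than its entries. The optimal rate region $\mathcal R^*$ is the closure of the set of attained triples. The optimal value of a single rate is its minimum over $\mathcal R^*$.

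The *excess* of a scheme is

$$\varepsilon=\max_k H(Z_k)/L-1.$$

Lemma 4 below shows that $\varepsilon\ge0$ and that, on a $d$-regular graph,

$$R_X\ge1,\qquad R_Z\ge1+\varepsilon,\qquad R_{Z_\Sigma}\ge d+\varepsilon.\tag{3}$$

We call a $d$-regular graph *extremal* if $(1,1,d)\in\mathcal R^*$. Equivalently, $\mathcal R^*=\{R_X\ge1,\ R_Z\ge1,\ R_{Z_\Sigma}\ge d\}$.

## III. Main Results

**Theorem 1 (Undecidability).** *Fix $d\ge5$ and a prime power $q$. Each of the following properties of a connected $d$-regular graph is undecidable:*

1. *the graph is extremal;*
2. *its optimal individual key rate is $1$;*
3. *its optimal source key rate is $d$;*
4. *the triple $(1,1,d)$ is attained.*

*The extremal graphs are not even recursively enumerable. All of this remains true if each scheme may choose its own finite field.*

Theorem 1 follows from a quantitative statement. Let $\mathcal F$ be a finite set of polynomials with integer coefficients in noncommuting unknowns $\mu_1,\dots,\mu_h$. The *defect* of $n\times n$ matrices $\mathbf M=(M_1,\dots,M_h)$ over $\mathbb F_p$ is

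$$\max_{f\in\mathcal F}\ \frac{\operatorname{rank}f(\mathbf M)}{n},$$

taken to be $0$ if $\mathcal F$ is empty. Let $\delta_p(\mathcal F)$ be the infimum of the defect over all $n\ge1$ and all $\mathbf M$.

**Theorem 2 (Universality).** *Fix $d\ge5$ and a prime $p$. From $\mathcal F$ one can compute a connected $d$-regular graph $G_{\mathcal F}$ for which the following hold, with a constant $C\ge1$ depending only on $\mathcal F$, $d$ and $p$.*

*(a) If some matrices have defect $\delta$, then a linear scheme attains $(1,1+\delta,d+\delta)$ over every finite field of characteristic $p$.*

*(b) If a scheme over $\mathbb F_{p^e}$ has input length $L$ and excess $\varepsilon$, then some $eL\times eL$ matrices have defect at most $C\varepsilon$.*

*(c) Every scheme over a field of any other characteristic has excess at least $1/C$.*

By (3), in characteristic $p$ the optimal values of $R_Z-1$ and $R_{Z_\Sigma}-d$ on $G_{\mathcal F}$ both lie between $\delta_p(\mathcal F)/C$ and $\delta_p(\mathcal F)$.

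**Corollary 1.** *Fix $d\ge5$ and a prime power $q$ of characteristic $p$.*

1. *Some $d$-regular graph is extremal over $\mathbb F_q$, although no scheme over any field attains $(1,1,d)$ on it.*
2. *Among $d$-regular graphs on which $(1,1,d)$ is attained over $\mathbb F_q$, the least input length needed has no computable bound in terms of $K$.*
3. *Some $d$-regular graph is extremal precisely over the fields of characteristic $p$.*

The last theorem is elementary and bounds the range in which these effects occur.

**Theorem 3.** *On every graph, $(1,2,\Delta+1)$ is attained, and every scheme has $R_X\ge1$, $R_Z\ge1$ and $R_{Z_\Sigma}\ge\Delta$. On the complete graph with a perfect matching removed ($K\ge6$ even), every scheme has*

$$R_Z\ge2-6/K,\qquad R_{Z_\Sigma}\ge\Delta+1-6/K.$$

These results have the following implications.

*1) No effective characterization.* No criterion that can be evaluated by a terminating computation describes the extremal graphs. This rules out finite spectral, algebraic and combinatorial tests. By Corollary 1, the kernel condition of [2] is not necessary for extremality, and neither is any version of it with longer blocks.

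*2) The dual role of the keys is fragile.* The maximum degree determines the source key rate to within one symbol, in line with a suggestion in [1]. That last symbol depends delicately on the topology. Removing one link per user from a large complete graph almost doubles the individual key.

*3) Scope.* Theorem 1 concerns exact optimal values. We make no claim about approximating them to a prescribed accuracy, or about $d\in\{3,4\}$.

## IV. Achievable Scheme

### A. Motivating Example

This subsection gives intuition only. Suppose $X_v=W_v+N_v$ for *masks* $N_v$, and put

$$S_v=\sum_{u\in\mathcal N_v}N_u.$$

User $v$ needs $N_v$ to encrypt and $S_v$ to decode. So $R_Z=1$ means that $S_v$ is a function of $N_v$. The scheme of [1] has $S_v=-N_v$.

Call two users *twins* if they have the same neighbors. Security at a common neighbor makes their masks independent. Their shared sum is a function of either mask, so it is constant. Twins therefore impose a linear equation on the masks of their neighbors.

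At a user without a twin, the map $N_v\mapsto S_v$ can serve as an unknown. We would like to use both $N_v$ and $S_v$ in equations. However, twins that read $N_v$ are adjacent to $v$, so their own masks contaminate $S_v$.

The remedy is to attach the same twins to two users $v_1,v_2$. We then read $N_{v_1}+N_{v_2}$ and $S_{v_1}-S_{v_2}$, in which the contamination cancels. If $S_{v_1}=MN_{v_1}$ and $S_{v_2}=-MN_{v_2}$, these readings have the form $\alpha$ and $M\alpha$. Requiring two such pairs to give equal readings will force the unknown map to be essentially linear.

### B. From Masks to Schemes

A *masking* of length $n$ assigns to the vertices vectors $N_v\in\mathbb F_q^n$ that are linear functions of a uniform random vector. A vertex $v$ is *$\delta$-secure* if

- $N_v$ is uniform and $H(N_v,S_v)\le(1+\delta)n$, and
- given $(N_v,S_v)$, the masks of its neighbors are uniform among the tuples with sum $S_v$.

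The second condition holds as soon as all but one of these masks are independent, uniform and independent of $(N_v,S_v)$. A vertex is *loose* if its mask and those of its neighbors are independent and uniform.

**Lemma 1.** *If every vertex of $G$ is $\delta$-secure in some masking, then a linear scheme attains $(1,1+\delta,\Delta+\delta)$.*

*Proof.* Let $X_v=W_v+N_v$, and let $Z_v$ list the coordinates of $(N_v,S_v)$ in a basis of its range. User $v$ recovers $\overline W_v=\sum_{u\in\mathcal N_v}X_u-S_v$. Given $Z_v$ and all inputs, $X_{\mathcal N_v}$ is uniform among the tuples with sum $\overline W_v+S_v$. This proves (2).

It remains to shorten the source key. The argument for user $v$ used only the joint law of the masks on $\{v\}\cup\mathcal N_v$. Write these masks as $A_v\xi$ with $\xi$ uniform. Then $\rho:=\max_v\operatorname{rank}A_v\le(\Delta+\delta)n$.

For each $v$, the matrices $Q$ with $\rho$ columns satisfying $\operatorname{rank}A_vQ=\operatorname{rank}A_v$ include all those at which some nonzero polynomial does not vanish. Hence one $Q$ works for all $v$ over a large enough extension $\mathbb F_{q^j}$.

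Replace $\xi$ by $Q\zeta$, with $\zeta$ uniform on $\mathbb F_{q^j}^{\rho}$. The masks on $\{v\}\cup\mathcal N_v$ are now uniform on the image of $A_v$ over $\mathbb F_{q^j}$. Over $\mathbb F_q$, this is the law of $j$ independent copies of the original masks. We obtain a scheme with $L=jn$ and $L_{Z_\Sigma}=j\rho$. ∎

Independent masks are $1$-secure, so $(1,2,\Delta+1)$ is attained on every graph.

### C. Completion to a Regular Graph

Let $B$ have maximum degree at most $d$. A vertex is *closed* if it has degree $d$, and *open* otherwise. A masking is *$\delta$-valid* if closed vertices are $\delta$-secure and open vertices are loose.

The next lemma lets us leave vertices open. Matching half-edges by type is an idea familiar from Leighton's covering theorem [16].

**Lemma 2.** *Given $p$, $d\ge5$ and a connected $B$, one can compute a connected $d$-regular graph $G\supseteq B$ such that every $\delta$-valid masking of $B$ in characteristic $p$ extends to a $\delta$-valid masking of $G$.*

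*Proof.* Assume $B$ has an open vertex, since otherwise $G=B$ works.

*Growth.* Attach to each open vertex $v$ enough new leaves to close it. Give all but one of them fresh masks, and choose the last mask so that $S_v=0$. Then $v$ is $0$-secure and the leaves are loose, so the masking stays valid.

Perform this step three times. Delete the leaves of the third step, but keep their edges as half-edges. Call the result $B^+$.

*Labels.* Introduce a formal symbol for each vertex of $B$ and for each fresh mask. Add unused fresh symbols until there are at least $d+1$ fresh symbols. A *label* is an $\mathbb F_p$-combination of symbols. Every mask above is the value of a label that does not depend on the masking of $B$.

A list of labels is *free* if their fresh parts are linearly independent. The values of a free list are independent and uniform.

A half-edge has *type* $(\lambda,\lambda')$ if its vertex has label $\lambda$ and the deleted leaf had label $\lambda'$. This pair is free: $\lambda$ involves a fresh symbol of the second step, and $\lambda'$ involves one of the third step. The half-edges at one vertex have distinct types.

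*Stars.* A *star* is a tuple of labels $(\lambda;\lambda_1,\dots,\lambda_d)$ such that $\sum_i\lambda_i=0$ and $(\lambda,\lambda_1,\dots,\lambda_{d-1})$ is free. We view it as a vertex with label $\lambda$ and half-edges of the distinct types $(\lambda,\lambda_i)$. This vertex is $0$-secure once its neighbors carry the labels $\lambda_i$.

The linear automorphisms of the label space that preserve the span of the symbols of $B$ permute the stars, and they act transitively on free pairs. Hence every free pair occurs as a type in the same number $c>0$ of stars.

We claim that the incidence vectors of the stars span the rational vector space indexed by free pairs. Fix $\lambda$. Let $\varphi$ be a rational function of the labels $\lambda'$ with $(\lambda,\lambda')$ free, and suppose $\sum_i\varphi(\lambda_i)=0$ for every star centered at $\lambda$. We must show that $\varphi=0$.

If $(\lambda,a,b,g)$ is free, then there are two stars centered at $\lambda$ that differ only in having the leaves $a,b$ or the leaves $a+g,b-g$. Thus

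$$\varphi(a+g)-\varphi(a)=\varphi(b)-\varphi(b-g).$$

Replace $a$ by $a+jg$ and sum over $j=0,\dots,p-1$. The left side telescopes to $0$, so $\varphi(b)=\varphi(b-g)$. Therefore $\varphi(b)=\varphi(b')$ whenever $(\lambda,b,b')$ is free. Any two labels in the domain have a common such partner, so $\varphi$ is constant, and hence zero.

*Gluing.* By the claim, there are integers $\kappa\ge1$ and $\kappa_\tau$, one for each star $\tau$, such that $\kappa$ times the vector of half-edge counts of $B^+$ equals $\sum_\tau\kappa_\tau\mathbf 1_\tau$. Choose an integer $\kappa^*\ge\max_\tau\kappa_\tau$. Take $\kappa$ copies of $B^+$ and $\kappa^*-\kappa_\tau$ copies of each star $\tau$.

Every free pair is now the type of exactly $\kappa^*c$ half-edges. Match those of type $(\lambda,\lambda')$ with those of type $(\lambda',\lambda)$.

There are no loops, since $\lambda\ne\lambda'$. There are no parallel edges, since the types at a vertex are distinct and no old edge joins two vertices carrying half-edges. Give each vertex the value of its label. Every vertex sees the prescribed masks and is $\delta$-secure. Let $G$ be the component containing one copy of $B$. All steps are finite computations. ∎

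### D. The Graph of a Polynomial System

**The circuit.** We first translate $\mathcal F$ into a circuit on formal *variables*, three of which are called $r,s,\omega$. A *signal* is an integer combination of variables. It is *balanced* if its coefficients add to zero. There are three kinds of element.

- An *equation* asks a balanced signal to vanish. We write the signal as $z_1-z_2+\dots-z_m$, where the $z_j$ are variables and may repeat. We always end with $+\omega-\omega$, so $m$ is even and $z_m=\omega$.
- A *test* is a list of at most four variables, intended to be independent.
- A *multiplier on a variable $u$* introduces new variables $o$, $x_j$ for $j\in[d-2]$, and $y_{\ell,j}$ for $\ell\in[4]$, $j\in[d-3]$. It defines the signals
$$\alpha=-\sum_jx_j,\qquad \beta=\sum_j(y_{1,j}-y_{2,j}),\qquad \beta'=\sum_j(y_{3,j}-y_{4,j}),$$
and comes with the two equations
$$\alpha=\hat u,\qquad\beta=\beta',\qquad\text{where }\hat u:=u+(1-d)\omega.$$
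The multiple of $\omega$ makes the first equation balanced. We call $\beta$ the *output*.

The circuit of $\mathcal F$ is built as follows.

1. Test $(r,s,\omega)$. For each $i\in[h]$, put multipliers of index $i$ on $r$ and on $s$, with outputs $\beta_{i,r}$ and $\beta_{i,s}$.
2. To *apply $\mu_i$ to a variable $u$* means the following. Test $(u,r,s,\omega)$. Create a variable $\bar u$ with the equation $\bar u=u+r-s$. Put multipliers of index $i$ on $u$ and $\bar u$, with outputs $\beta_u$ and $\beta_{\bar u}$. Add the equation
$$\beta_{\bar u}-\beta_u=\beta_{i,r}-\beta_{i,s}.\tag{4}$$
3. Define the signal $\sigma_\emptyset=r-s$. Go through the nonempty suffixes $\mu_iw$ of the monomials of $\mathcal F$, shortest first. For each, create variables $u,u'$ with the equation $u'-u=\sigma_w$. Apply $\mu_i$ to both, and set $\sigma_{\mu_iw}=\beta_{u'}-\beta_u$.
4. For each $f=\sum_wc_ww\in\mathcal F$, add the *final equation* $\sum_wc_w\sigma_w=0$. Also add the equation $p\,\sigma_\emptyset=0$.

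All these equations are balanced.

**The graph $B$.** Each variable is represented by several vertices, called its *ports*. To *join a vertex to a variable* means to make it adjacent to a new port of that variable.

*Equations.* For $z_1-z_2+\dots-z_m$, create sets $P_1,\dots,P_m$ of *pad* vertices, with sizes alternately $1$ and $d-2$. Put $P_{m+1}=P_1$. For each $j\in[m]$, create vertices $e_j,e_j'$. Make both adjacent to all of $P_j\cup P_{j+1}$, and join each of them to $z_j$.

*Tests.* Create one vertex and join it to each tested variable.

*Multipliers.* Create vertices $v_1,\dots,v_4$ and $t_1,t_1',t_2,t_2'$.

- Make $t_1,t_1'$ adjacent to $v_1,v_2$, and make $t_2,t_2'$ adjacent to $v_3,v_4$.
- Join each of the four $t$-vertices to every $x_j$.
- Join $v_\ell$ to every $y_{\ell,j}$.
- Give $o$ exactly two ports. The first is adjacent to $v_1,v_2,v_3$, and the second to $v_4$.

*Copies.* Order the ports of each variable, keeping the stated order for $o$. Link consecutive ports $\pi,\pi'$ by an equation gadget with $m=2$, in which $e_1,e_1'$ share the port $\pi$ and $e_2,e_2'$ share the port $\pi'$.

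The $e$-, $t$- and $v$-vertices have degree $d$. Pads and test vertices have degree at most $4$. Ports have degree at most $5$, and the last port of a variable has degree at most $3$. The graph $B$ is connected, because every equation involves $\omega$ and every variable other than an $o$ occurs in an equation.

We define $G_{\mathcal F}$ to be the completion of $B$ given by Lemma 2.

### E. Masks from Matrices

Theorem 2(a) follows from Lemmas 1 and 2 and the next lemma.

**Lemma 3.** *If $n\times n$ matrices $\mathbf M$ have defect $\delta$, then $B$ has a $\delta$-valid masking of length $n$ over every finite field of characteristic $p$.*

*Proof.* We give each variable a value in $\mathbb F_q^n$, and use it as the mask of all its ports.

*Step 1: variables and multipliers.* Proceed in the order of creation. The variables $r,s,\omega$, and each $u$ of item 3, are fresh. Each $u'$ and $\bar u$ is defined by its equation. Every tested list is then independent and uniform. Also, $\hat u$ is uniform for every variable $u$ that carries a multiplier.

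For a multiplier of index $i$ on $u$, write $a_\ell=N_{v_\ell}$ and choose, in this order:

- $a_1,a_3$ fresh, $a_2=\hat u-a_1$ and $a_4=\hat u-a_3$;
- $x_1,\dots,x_{d-3}$ fresh, and $x_{d-2}$ such that $\alpha=\hat u$;
- $o$ and the four $t$-masks fresh;
- $y_{\ell,1},\dots,y_{\ell,d-4}$ fresh, and $y_{\ell,d-3}$ such that $S_{v_\ell}=(-1)^{\ell+1}M_ia_\ell$.

Since $d\ge5$, every variable is uniform. We have $\beta=S_{v_1}-S_{v_2}=M_i\hat u$, and likewise $\beta'=M_i\hat u$. By induction, $\sigma_w=w(\mathbf M)(r-s)$.

Thus all equations hold except possibly the final ones. The signal of a final equation has value $f(\mathbf M)(r-s)$. This value has entropy at most $\delta n$ and is independent of $\omega$.

Each $t$-vertex has a fresh mask and neighbor sum $0$. Its two $v$-neighbors and $x_1,\dots,x_{d-3}$ have independent uniform masks. At $v_\ell$, the sum is a function of $a_\ell$, and $d-1$ of the neighbors have masks chosen fresh after $a_\ell$. So all these vertices are $0$-secure.

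*Step 2: pads.* In each equation or copy gadget, let the mask of $P_1$ be fresh. For $j<m$, choose all but one mask of $P_{j+1}$ fresh, and the last one so that $S_{e_j}=0$. The pads cancel in the alternating sum, so

$$\sum_{j=1}^m(-1)^{j+1}S_{e_j}=z_1-z_2+\dots-z_m.\tag{5}$$

Hence $S_{e_m}=0$, except in a final equation, where $S_{e_m}=-f(\mathbf M)(r-s)$.

Given everything chosen in Step 1, the masks on $P_j\cup P_{j+1}$ are uniform subject to their sum. In particular, each pad mask is uniform and independent of Step 1. Moreover, $z_j$ is uniform and independent of $S_{e_j}$. For a final equation and $j=m$, this holds because $z_m=\omega$. So the neighbors of $e_j$, and those of $e_j'$, are uniform given their sum.

*Step 3: remaining vertices.* Give all $e$-vertices and test vertices fresh masks. The $e$-vertices are then $\delta$-secure, and the pads and test vertices are loose.

Ports are loose as well. Their neighbors have masks chosen fresh after the value of the port, except for the $v$-vertices. For these, note that $y_{\ell,j}$ is independent of $a_\ell$, that $o$ is independent of $a_4$, and that $o,a_1,a_2,a_3$ are independent. If $d\ge6$, all ports are open and the proof is complete.

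*Step 4: closed ports when $d=5$.* A closed port $\pi$ is not the last port of its variable. Consider the copy gadget from $\pi$ to the next port, and redefine

$$N_{e_1'}=-N_{e_1}-\theta,$$

where $\theta$ is the sum of the masks of the other three neighbors of $\pi$. None of the masks on the right is itself redefined. Now $S_\pi=0$, so $\pi$ is $0$-secure.

The change affects only $\pi$, $e_1'$ and the pads of this gadget. The vertex $e_1'$ stays $0$-secure, because $N_{e_1}$ is independent of $\theta$ and of the neighbors of $e_1'$. The pads stay loose, because $N_{e_1},\theta,N_{e_2},N_{e_2'}$ and any one pad mask are independent and uniform. ∎

## V. Converse

### A. Basic Bounds

The next lemma refines the standard bounds of [1], [2], [4].

**Lemma 4.** *For every scheme and every user $k$:*

*(a) $W_k$ is a function of $(X_k,Z_k)$.*

*(b) If $J\subsetneq\mathcal N_k$, then $W_J$ is independent of $(X_{\mathcal N_k},\overline W_k,W_k,Z_k)$.*

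*(c) $L\le H(X_k)\le H(Z_k)$.*

*(d) $H(Z_\Sigma)\ge H(Z_k)+(|\mathcal N_k|-1)L$.*

*Proof.* (a) Suppose two values of $W_k$ give the same message for some possible value of $Z_k$. Fix a source key producing that value, and fix the other inputs. A neighbor of $k$ then has the same view for two different sums, contradicting (1).

(b) $W_J$ is independent of $(\overline W_k,W_k,Z_k)$. Now apply (2).

(c) By (a), $H(X_k)\ge H(X_k\mid Z_k)=L$. By (b) at a neighbor of $k$, $H(X_k)=H(X_k\mid W_k)\le H(Z_k)$.

(d) Take $J\subset\mathcal N_k$ of size $|\mathcal N_k|-1$. By (b) and (a), $|J|L=H(W_J\mid X_{\mathcal N_k},Z_k)\le H(Z_\Sigma\mid Z_k)$. ∎

This proves (3) and the general lower bounds of Theorem 3.

To finish Theorem 3, remove a perfect matching $\{i,i'\}$ from the complete graph. Fix a user $k$ and a set $J\subset\mathcal N_k$ of size $K-3$. Put

$$A=(X_{\mathcal N_k},\overline W_k,W_k,Z_k,W_{k'}).$$

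The input $W_{k'}$ is independent of $W_J$ and the other entries together, so Lemma 4(b) gives $H(W_J\mid A)=(K-3)L$.

Let $E$ consist of $k'$ and one user from each matched pair other than $\{k,k'\}$. Then $(A,Z_E)$ determines all messages and the sum of all inputs. For $i\in E$, it therefore determines $W_i$ and $\overline W_i$, and hence $W_{i'}$. Consequently,

$$(K-3)L\le H(Z_E)\le\tfrac K2(1+\varepsilon)L.$$

So $\varepsilon\ge1-6/K$, and (3) completes the proof of Theorem 3.

### B. Key Lemmas

Fix a scheme on $G_{\mathcal F}$ with excess $\varepsilon$, and put $\Gamma=\mathbb F_q^L$. Constants in $O(\cdot)$ depend only on $\mathcal F$, $d$ and $p$. In particular, they do not depend on $L$, $q$ or the scheme.

Write $A\approx A'$ if $H(A-A')=O(\varepsilon L)$. Call $\Gamma$-valued variables $A_1,\dots,A_j$ *nearly independent* if $H(A_1,\dots,A_j)\ge jL-O(\varepsilon L)$.

Relations $\approx$ can be added, chained and passed through additive maps a bounded number of times. Near independence is preserved by $\approx$, by passing to a sublist, and by invertible linear substitutions.

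For any family $N=(N_v)$ of $\Gamma$-valued random variables, with neighbor sums $S_v$, define

$$D(N)=\sum_vH(S_v\mid N_v)+\sum_J\big(|J|L-H(N_J)\big).$$

Here $J$ runs over the nonempty proper subsets of the neighborhoods. Every term is nonnegative. We call $N$ *tight* if $D(N)=O(\varepsilon L)$.

A general scheme has no additive masks. The next lemma shows that the inputs, conditioned on the transcript, can take their place.

**Lemma 5.** *A tight family exists.*

*Proof.* Put $X=X_{[K]}$. By Lemma 4(c), $H(X)\le K(1+\varepsilon)L$. For $J$ as above, Lemma 4(a) and (b) give

$$H(X\mid W_J)\ge H(X_J\mid W_J)+H(X_{[K]\setminus J}\mid W_J,Z_\Sigma)=H(X_J)+(K-|J|)L\ge KL.$$

Hence $I(W_J;X)\le K\varepsilon L$, that is, $H(W_J\mid X)\ge|J|L-K\varepsilon L$.

The pair $(W_v,\overline W_v)$ is a function of $(X,Z_v)$, so $H(W_v,\overline W_v\mid X)\le(1+\varepsilon)L$. Subtracting the bound for $J=\{v\}$ gives

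$$H(\overline W_v\mid W_v,X)\le(K+1)\varepsilon L.$$

So the average over $x$ of $D(W\mid X=x)$ is $O(\varepsilon L)$. Choose $x$ no worse than average, and let $N$ have the law of $W$ given $X=x$. ∎

Given $N$, define the value of a circuit variable to be $N$ at its first port. For a multiplier, put

$$a_\ell=N_{v_\ell},\qquad b_\ell=(-1)^{\ell+1}S_{v_\ell},\qquad V_\ell=(a_\ell,b_\ell),\qquad Y=V_1+V_2.$$

**Lemma 6.** *In any tight family, every equation holds up to $\approx$, and every tested list is nearly independent. For each multiplier, $Y\approx(\alpha,\beta)$ and*

$$H(Y)\le L+O(\varepsilon L),\qquad I(V_1;V_2),\ I(Y;V_1),\ I(Y;V_2)=O(\varepsilon L).\tag{6}$$

*Proof.* Suppose distinct vertices $v,v'$ have a common neighbor and $S_v\approx S_{v'}$. Tightness gives

$$H(S_v)\le H(S_v\mid N_v)+H(S_v\mid N_{v'})+I(N_v;N_{v'})=O(\varepsilon L),$$

so $S_v\approx0$. We apply this to closed vertices of $B$, which have no further neighbors in $G_{\mathcal F}$.

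In a copy gadget, $S_{e_j}=S_{e_j'}$, so $S_{e_1}\approx0\approx S_{e_2}$. Subtracting shows that consecutive ports agree up to $\approx$. Hence all ports of a variable do.

In an equation gadget we then have $S_{e_j}\approx S_{e_j'}$, so $S_{e_j}\approx0$ for every $j$. The alternating sum (5) yields the equation. The ports in a test are at most $4\le d-1$ neighbors of one vertex, so they are nearly independent.

In a multiplier, the same argument applied to the $t$-vertices gives $a_1+a_2\approx\alpha\approx a_3+a_4$. The $t$-vertices and the variable $o$ cancel in the differences of the $S_{v_\ell}$, so $b_1+b_2\approx\beta\approx\beta'\approx b_3+b_4$. Therefore

$$Y\approx(\alpha,\beta)\approx V_3+V_4.$$

Tightness gives $|H(V_\ell)-L|=O(\varepsilon L)$. The first port of $o$ is adjacent to $v_1,v_2,v_3$, so $H(V_1,V_2,V_3)\ge3L-O(\varepsilon L)$. It follows that $I(V_1;V_2)$ and $I(V_1,V_2;V_3)$ are $O(\varepsilon L)$. Then

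$$H(Y)\le H(Y\mid V_3)+O(\varepsilon L)\le H(V_4)+O(\varepsilon L)\le L+O(\varepsilon L).$$

Finally, $I(Y;V_1)=H(Y)-H(V_2\mid V_1)=O(\varepsilon L)$, and the same holds for $V_2$. ∎

*Proof of Theorem 2(c).* Lemma 6 gives $p(r-s)\approx0$ and $H(r-s)\ge L-O(\varepsilon L)$. In any other characteristic, multiplication by $p$ is a bijection. Hence $L=O(\varepsilon L)$. ∎

From now on $q=p^e$. We identify additive maps $\Gamma\to\Gamma$ with $n\times n$ matrices over $\mathbb F_p$, where $n=eL$.

For random variables in a finite $\mathbb F_p$-vector space, the entropic Ruzsa distance is

$$\operatorname{dist}(A;A')=H(\tilde A-\tilde A')-\tfrac12H(A)-\tfrac12H(A'),$$

where $\tilde A,\tilde A'$ are independent and have the laws of $A,A'$. We use two known results.

**Fact 1** (entropic Balog–Szemerédi–Gowers lemma [10, Appendix A], after [12]). *If $Y=A+A'$, then*

$$\sum_y\Pr(Y=y)\operatorname{dist}\big((A\mid Y=y);(A'\mid Y=y)\big)\le3I(A;A')+2H(Y)-H(A)-H(A').$$

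**Fact 2** (polynomial Freiman–Ruzsa theorem [11, Theorem 1.3]). *There is an absolute constant $C_0$ such that, for all $A,A'$, some subgroup $\mathcal H$ satisfies $\operatorname{dist}(A;U_{\mathcal H})\le C_0p^3\operatorname{dist}(A;A')$. Here $U_{\mathcal H}$ is uniform on $\mathcal H$.*

Combining results of these two types is a standard route to linearity [13]. Here we must linearize all multipliers at once, while preserving the other entropy constraints.

**Lemma 7.** *Let $V=(a,b)$ take values in $\Gamma^2$, let $\mathcal H\le\Gamma^2$, and put $\eta=\operatorname{dist}(V;U_{\mathcal H})$. Then some additive map $M$ satisfies $H(b-Ma)\le H(b\mid a)+6\eta$.*

*Proof.* By definition, $2\eta=2H(V\bmod\mathcal H)+\log|\mathcal H|-H(V)$. Also $H(V)\le H(V\bmod\mathcal H)+\log|\mathcal H|$. Hence

$$H(V\bmod\mathcal H)\le2\eta,\qquad\log|\mathcal H|\le H(V)+2\eta.$$

Let $\mathcal H_1$ be the projection of $\mathcal H$ to the first coordinate, and let $\mathcal H_0=\{g:(0,g)\in\mathcal H\}$. Then $H(a)\le\log|\mathcal H_1|+2\eta$, so

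$$\log|\mathcal H_0|=\log|\mathcal H|-\log|\mathcal H_1|\le H(b\mid a)+4\eta.$$

Choose an $\mathbb F_p$-linear map $M$ with $(g,Mg)\in\mathcal H$ for all $g\in\mathcal H_1$. The coset of $b-Ma$ modulo $\mathcal H_0$ is a function of $V\bmod\mathcal H$. Thus $H(b-Ma)\le2\eta+\log|\mathcal H_0|$. ∎

**Lemma 8.** *There is a tight family in which every multiplier satisfies $\beta\approx M\alpha$, for some additive map $M$ depending on the multiplier.*

*Proof.* Start with a tight family $N$, and consider one multiplier. By (6) and Fact 1, the average distance between $(V_1\mid Y=y)$ and $(V_2\mid Y=y)$ is $O(\varepsilon L)$. Apply Fact 2 and Lemma 7 for each $y$. This gives additive maps $M_y$ with

$$H(b_1-M_Ya_1\mid Y)\le H(b_1\mid a_1,Y)+O(\varepsilon L)=O(\varepsilon L).$$

Conditioning on $Y$ would destroy tightness. Instead, draw $T$ from the conditional law of $Y$ given $V_1$, using new randomness. Then $(V_1,T)$ has the same law as $(V_1,Y)$, and $T$ depends on $N$ only through $V_1$. Therefore

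$$H(b_1-M_Ta_1\mid T)=O(\varepsilon L),\qquad I(T;N)=I(Y;V_1)=O(\varepsilon L).$$

Draw such a $T$ for every multiplier, independently given $N$, and let $\mathbf T$ be their list. Conditional independence gives $I(\mathbf T;N)\le\sum I(T;N)=O(\varepsilon L)$.

On average, conditioning on $\mathbf T$ does not increase $H(S_v\mid N_v)$, and it lowers $H(N_J)$ by at most $I(\mathbf T;N)$. So the nonnegative quantity

$$D(N\mid\mathbf T=\mathbf t)+\sum_{\text{multipliers}}H(b_1-M_Ta_1\mid\mathbf T=\mathbf t)$$

has average $O(\varepsilon L)$. Fix a value $\mathbf t$ no worse than average. The conditioned family is tight, and each multiplier now has a fixed map $M$ with $b_1\approx Ma_1$.

Apply Lemma 6 to this new family. The variable $R=b_1+b_2-M(a_1+a_2)$ is a function of $Y$. Also $R\approx b_2-Ma_2$, which is a function of $V_2$. Hence

$$H(R)\le I(Y;V_2)+H(R\mid V_2)=O(\varepsilon L).$$

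Since $Y\approx(\alpha,\beta)$, this says $\beta\approx M\alpha$. ∎

### C. Lower Bound on the Key Rates

We now prove Theorem 2(b), using the family of Lemma 8. Call a matrix *small* if its rank is $O(\varepsilon n)$. A small matrix maps every random variable to one that is $\approx0$. Conversely:

$$\text{if }A_1,\dots,A_j\text{ are nearly independent and }\sum_iQ_iA_i\approx0,\text{ then every }Q_i\text{ is small.}\tag{7}$$

Indeed, given the other variables, $A_i$ has entropy at least $L-O(\varepsilon L)$, while $Q_iA_i$ has entropy $O(\varepsilon L)$. So $\log|\ker Q_i|\ge L-O(\varepsilon L)$.

Let $M_i$ and $M_i'$ be the maps of the index-$i$ multipliers on $r$ and on $s$. Consider an application of $\mu_i$ to a variable $u$. Let $M$ and $\bar M$ be the maps of its multipliers on $u$ and on $\bar u$. The input of the latter is $\approx\hat u+\hat r-\hat s$, so (4) becomes

$$(\bar M-M)\hat u+(\bar M-M_i)\hat r-(\bar M-M_i')\hat s\approx0.$$

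The test on $(u,r,s,\omega)$ makes $\hat u,\hat r,\hat s$ nearly independent. By (7), $\bar M-M$ and $\bar M-M_i$ are small. Hence $\beta_u\approx M_i\hat u$.

In item 3 of the circuit, it follows that

$$\sigma_{\mu_iw}\approx M_i(u'-u)\approx M_i\sigma_w.$$

By induction, $\sigma_w\approx w(\mathbf M)(r-s)$ for $\mathbf M=(M_1,\dots,M_h)$. The final equations give $f(\mathbf M)(r-s)\approx0$ for every $f\in\mathcal F$. Since $H(r-s)\ge L-O(\varepsilon L)$, (7) shows that every $f(\mathbf M)$ is small. Thus $\mathbf M$ has defect $O(\varepsilon)$, and Theorem 2 is proved. ∎

## VI. Undecidability

We use the same two theorems of group theory as [8].

**Fact 3** (Kharlampovich [14]). *Some finitely presented solvable group has an undecidable word problem.*

**Fact 4** (Slobodskoi [15]). *No algorithm decides, given a finite presentation of a group and a word, whether the word has a nontrivial image in some finite quotient.*

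Present a group $\Lambda$ as a monoid, with generators closed under inversion and finitely many relations $\rho_j=1$, including $gg^{-1}=1$ for each generator $g$. Regard the generators as unknowns, and add four more unknowns $\nu_1,\dots,\nu_4$. For a word $w$, define

$$\mathcal F_w=\{\rho_j-1\}_j\ \cup\ \{\nu_1(w-1)\nu_2+\nu_3(w-1)\nu_4-1\}.$$

**Lemma 9.**

*(a) If $\Lambda$ is solvable, then $\delta_p(\mathcal F_w)=0$ if and only if $w\ne1$ in $\Lambda$.*

*(b) For any $\Lambda$, the system $\mathcal F_w$ has a solution of defect $0$ if and only if $w$ has a nontrivial image in some finite quotient.*

*Proof.* We begin with an observation. Suppose $w$ evaluates to an $n\times n$ permutation matrix with $\phi$ fixed points. Then $w-1$ has rank $n$ minus the number of cycles, which is at least $(n-\phi)/2$. By choosing the $\nu_i$, we can turn each of the two products into any diagonal $0/1$ matrix of no larger rank. So the last polynomial can be given rank at most $\phi$.

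(a) Suppose $w=1$. Then $w$ reduces to the empty word by some number $\ell$ of insertions and deletions of relators. For matrices of defect $\delta$, each step changes the value of the word by a matrix of rank at most $\delta n$. So $\operatorname{rank}(w-1)\le\ell\delta n$. The last polynomial then gives $n\le\delta n+2\ell\delta n$. Hence $\delta_p(\mathcal F_w)\ge1/(2\ell+1)$.

Suppose $w\ne1$. Solvable groups are amenable. So for every $\eta>0$ there is a finite set $\Phi\subset\Lambda$, of some size $n\ge1$, with $|g\Phi\setminus\Phi|\le\eta n$ for each generator $g$. Extend each partial map $x\mapsto gx$ to a permutation of $\Phi$.

A word of length $\ell$ then acts as left multiplication at all but $\ell\eta n$ points. Thus $\operatorname{rank}(\rho_j-1)\le|\rho_j|\eta n$, and $w$ has at most $|w|\eta n$ fixed points. By the observation, the defect tends to $0$ with $\eta$.

(b) A solution of defect $0$ defines a homomorphism $\Lambda\to\mathrm{GL}_n(\mathbb F_p)$, and the last equation forces the image of $w$ to be nontrivial. Conversely, if $w$ is nontrivial in a finite quotient, it has no fixed point in the regular representation of that quotient. The observation then gives defect $0$. ∎

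*Proof of Theorem 1.* Let $p$ be the characteristic of $\mathbb F_q$, and let $\Lambda$ be the group of Fact 3. By Theorem 2, (3) and Lemma 9(a), each of properties 1–3 holds for $G_{\mathcal F_w}$ exactly when $w\ne1$.

The trivial words are recursively enumerable and the word problem is undecidable. So the nontrivial words are not recursively enumerable. This proves the claims about properties 1–3 and about enumeration.

By Theorem 2 with $\delta=\varepsilon=0$, property 4 holds for $G_{\mathcal F}$ exactly when $\mathcal F$ has a solution of defect $0$. Lemma 9(b) and Fact 4 show that this is undecidable.

These equivalences persist when each scheme chooses its own field. The constant $C$ does not depend on the field, and Theorem 2(c) keeps the excess away from $0$ in all other characteristics. ∎

*Proof of Corollary 1.* 1) For the group of Fact 3, the words $w$ such that $\mathcal F_w$ has a solution of defect $0$ form a recursively enumerable subset of the nontrivial words. This subset must be proper. Take a nontrivial $w$ outside it, and apply Theorem 2 to $\mathcal F_w$.

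2) By Theorem 2(a) and (b), a computable bound on $L$ would give a computable bound on the size of a smallest solution of defect $0$. A finite search would then decide whether one exists, contradicting Fact 4 and Lemma 9(b).

3) Take $\mathcal F=\emptyset$ in Theorem 2. ∎

## VII. Conclusion and Future Directions

On any graph, the optimal key rates of DSA lie within one symbol of the standard lower bounds. Whether they equal those bounds is undecidable, already for $5$-regular graphs without collusion. Exact characterizations must therefore be confined to restricted families of topologies.

Three questions remain.

1. Is extremality decidable for $d=3$ or $d=4$? Our construction uses five edges at a port in order to copy a variable.
2. Does undecidability persist for each fixed positive number of colluding users?
3. Are linear schemes optimal on every graph? Theorem 2 shows that on the graphs $G_{\mathcal F}$ they are optimal up to a constant factor in the excess.
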